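# Fractional Hypertree Decompositions: Hard to Approximate, With and Without the Special Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Checking whether a hypergraph $H$ has fractional hypertree width $\mathit{fhw}(H)\le k$ is NP-complete already for $k=2$. This leaves room for algorithms that run in polynomial time for every fixed $k$ and lose only an additive constant. We rule such algorithms out, unless P = NP. For every $\varepsilon>0$ and every sufficiently large fixed $k$, it is NP-hard to distinguish generalized hypertree width at most $k$ from fractional hypertree width above $(2-\varepsilon)k$, even for bounded VC-dimension. The factor 2 is optimal if the decomposition tree and one node for each vertex are supplied with the input.

We also answer the question of Fischl, Gottlob and Pichler whether the special condition makes fractional decompositions tractable. Under this condition, approximation within $3-\varepsilon$ is NP-hard for every sufficiently large fixed $k$, while $3+\varepsilon$ can be achieved in quasi-polynomial time for every fixed $k$.

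## 1 Introduction and Background

**Research Challenges Tackled.** Hypertree decompositions (HDs), generalized hypertree decompositions (GHDs) [11] and fractional hypertree decompositions (FHDs) [13] give rise to three width measures, with $\mathit{fhw}\le \mathit{ghw}\le \mathit{hw}$. For fixed $k$, an HD of width $k$ can be found in polynomial time if one exists [11]. Fischl, Gottlob and Pichler [8], building on [12], proved that the corresponding problems for GHDs and FHDs are NP-hard for $k=2$.

Their reduction reaches larger $k$ by padding, so the ratio between no- and yes-instances tends to 1. It is consistent with their theorem that width $k+O(1)$ is always attainable in polynomial time.

> **Research Challenge 1:** For large fixed $k$, can an FHD of nearly optimal width be computed in polynomial time?

HDs owe their tractability to the *special condition*. Grohe and Marx [13] formulated it for FHDs and showed that imposing it raises the width from $k$ to at most $3k+2$. Following [8], we write $\textit{sc-fhw}$ for the resulting measure. The first open problem in [8] asks whether $\textit{sc-fhw}(H)\le k$ can be checked efficiently.

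> **Research Challenge 2:** Does the special condition make FHDs easy to compute, or at least to approximate?

**Background and Applications.** Given an FHD of width $k$, a Boolean conjunctive query or a constraint satisfaction problem with relations of size $N$ can be solved in time roughly $N^k$ [13]. An approximation ratio for the width therefore multiplies the exponent of the running time.

For fixed $k$, Marx [15] computes an FHD of width $O(k^3)$ in polynomial time, and Korchemna et al. [14] improve this to $O(k\log^2k)$. Width $O(k\log k)$ is attainable for bounded VC-dimension [8]. For GHDs, the bound $\mathit{hw}\le3\,\mathit{ghw}+1$ gives a constant factor [1]. The paper [8] closes by asking for better algorithms or inapproximability results when edges have bounded (multi-)intersections. Those cases turned out to be solvable exactly [9, 10].

When $k$ is part of the input, $\mathit{fhw}$ inherits the inapproximability of treewidth (see [14] and [5, 17]). This says nothing about fixed $k$, where treewidth is tractable.

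**Main Results.** Our first result answers Challenge 1 negatively.

> **Main Result 1:** For every $\varepsilon>0$ and every sufficiently large fixed integer $k$, it is NP-hard to distinguish $\mathit{ghw}(H)\le k$ from $\mathit{fhw}(H)>(2-\varepsilon)k$. This holds even if the VC-dimension is bounded in terms of $\varepsilon$.

Unless P = NP, no width measure between $\mathit{fhw}$ and $(2-\varepsilon)\,\mathit{ghw}$ can therefore be checked in polynomial time for all fixed thresholds. With the special condition, we obtain a larger gap.

> **Main Result 2:** For every $\varepsilon>0$ and every sufficiently large fixed integer $k$, it is NP-hard to distinguish $\textit{sc-fhw}(H)\le k$ from $\textit{sc-fhw}(H)>(3-\varepsilon)k$.

Two simple algorithms complement these bounds. A *skeleton* prescribes the decomposition tree and, for each vertex, one node whose bag must contain it.

> **Main Result 3:** The best FHD for a given skeleton can be approximated within a factor 2 in polynomial time, and Main Result 1 persists when a skeleton is supplied. For fixed width, $\textit{sc-fhw}$ can be approximated within $3+\varepsilon$ in quasi-polynomial time.

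The factor in Main Result 2 is thus optimal unless NP has quasi-polynomial algorithms. For plain $\mathit{fhw}$ without a skeleton, we leave the factors between 2 and 3 open.

We take one device from [8, 12]: a truth assignment is stored in the bags along a path, and the constraints are repeated so often that the assignment stays constant during one repetition. The new difficulty is that a fractional cover can mix different ways of satisfying a constraint. Section 3 determines the price of mixing. Section 4 forces one bag to pay this price at many scales at once. Section 5 uses the special condition to penalize mixing further, and Section 6 contains the algorithms.

## 2 Preliminaries

### 2.1 Covers and Decompositions

Hypergraphs have no isolated vertices, and two vertices are *adjacent* if they share an edge. We write $[n]=\{1,\dots,n\}$. For a nonnegative weight function $\gamma$ on the edges, $|\gamma|$ is its total weight, $\gamma[v]=\sum_{e\ni v}\gamma(e)$ is the *coverage* of $v$, and $B(\gamma)=\{v:\gamma[v]\ge1\}$. Weights above 1 can be lowered to 1 without changing $B(\gamma)$.

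A *tree decomposition* consists of a rooted tree $T$ and a bag $B_u$ of vertices for each node $u$. Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a subtree. We use the standard fact that every clique lies in a bag.

An *FHD* has in addition weight functions $\gamma_u$ with $B_u\subseteq B(\gamma_u)$. Its width is $\max_u|\gamma_u|$. It is a *GHD* if all weights are 0 or 1. It satisfies the *special condition* if every vertex of $B(\gamma_u)$ that occurs in a bag of the subtree $T_u$ belongs to $B_u$. The minimum widths of these three kinds of decomposition are $\mathit{fhw}$, $\mathit{ghw}$ and $\textit{sc-fhw}$.

### 2.2 Separating Adjacency from Covering

Let $G$ be a graph, $\mathcal E$ an indexed family of nonempty cliques of $G$, and $N\ge3$. The hypergraph $H(G,\mathcal E,N)$ has vertex set $V(G)\times[N]$. Its edges are the sets $e\times[N]$ for $e\in\mathcal E$, and all two-element sets $\{(v,i),(v',i')\}$ with $v=v'$ or $vv'\in E(G)$.

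**Lemma 2.1.** *Let $H=H(G,\mathcal E,N)$.*

1. *A tree decomposition of $G$, with weight functions $\gamma_u$ on $\mathcal E$ such that $B_u\subseteq B(\gamma_u)$, yields an FHD of $H$ with the same weights. If $B_u=B(\gamma_u)$ for all $u$, this FHD satisfies the special condition.*
2. *An FHD of $H$ of width $w$ yields a tree decomposition of $G$, with weight functions $\gamma_u$ on $\mathcal E$, such that $|\gamma_u|\le w$ and $\gamma_u[v]\ge1-2w/N$ for all $v\in B_u$. If the FHD satisfies the special condition, then every $v$ with $\gamma_u[v]\ge1$ that occurs in a bag of $T_u$ belongs to $B_u$.*

*Proof.* For (1), replace each vertex by its $N$ copies. For (2), put $v$ into a bag if all its copies are there, and discard the weights of the two-element edges. The copies of one vertex, or of two adjacent vertices, form a clique, so we obtain a tree decomposition. The discarded edges gave total coverage at most $2w$ to the copies of $v$, so some copy loses at most $2w/N$. The last assertion is the special condition applied to each copy. ∎

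## 3 A Gap Problem for Two-Sided Covers

A *test system* $\Phi$ consists of a set of Boolean variables and a nonempty list of *tests*. A test is a set of partial assignments, called its *labels*. A label *allows* $(x,c)$ if it does not assign $1-c$ to $x$. A total assignment $\sigma$ *passes* a test if it extends one of its labels.

A *cover* of $\sigma$ by a test is a pair $(y_0,y_1)$ of nonnegative weight functions on the labels such that

$$\sum_{a\text{ allows }(x,\sigma(x))}y_{\sigma(x)}(a)\ \ge\ 1\qquad\text{for every variable }x.$$

If $\sigma$ passes the test, it has a cover with $|y_0|=|y_1|=1$. We say that $\sigma$ *$\delta$-fails* the test if every cover satisfies

$$\frac1{|y_0|}+\frac1{|y_1|}\le1+\delta,$$

where $1/0=\infty$. We call $\Phi$ *satisfiable* if some assignment passes all tests, and *$\delta$-unsatisfiable* if every assignment $\delta$-fails some test.

**Theorem 3.1.** *For every $\delta\in(0,1)$, it is NP-hard to distinguish satisfiable from $\delta$-unsatisfiable test systems, even if the number of variables assigned by a label is bounded in terms of $\delta$.*

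This threshold is akin to that of $(2+\varepsilon)$-SAT [4]. The proof uses long codes and a test with many queries, in the spirit of Feige [7].

A *Label Cover* instance is a bipartite graph with alphabets $\Sigma$ on the left and $\Sigma'$ on the right, and a map $\pi_{zv}:\Sigma\to\Sigma'$ for each edge $zv$. A labelling $f$ satisfies $zv$ if $\pi_{zv}(f(z))=f(v)$. By the PCP theorem and parallel repetition [2, 3, 16], for every $\xi>0$ there are fixed alphabets for which the following two cases are NP-hard to distinguish: all edges can be satisfied, or at most a fraction $\xi$ of them can.

*Proof of Theorem 3.1.* Put

$$\theta_1=\delta^3/16,\qquad\theta_2=\delta^2\theta_1/8,\qquad t=\lfloor2/(\delta\theta_2)\rfloor+1,\qquad\xi=t^{-3}.$$

**Problem reduction.** There is a variable $(z,F)$ for each left vertex $z$ and each $F\subseteq\Sigma$. There is a test for each right vertex $v$ and each set $Q$ of $t$ neighbours of $v$. Its labels are the maps $a:Q\to\Sigma$ for which $\pi_{zv}(a(z))$ is the same for all $z\in Q$. For $z\in Q$, such a label assigns 1 to $(z,F)$ if $a(z)\in F$, and 0 otherwise. To keep the list nonempty, we add a test consisting of the empty assignment.

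A labelling $f$ that satisfies all edges yields an assignment that passes all tests: set $(z,F)$ to 1 exactly if $f(z)\in F$.

Conversely, suppose that $\sigma$ does not $\delta$-fail any test. For each test $(v,Q)$, fix a cover with $1/|y_0|+1/|y_1|>1+\delta$. The variables $(z,\emptyset)$ and $(z,\Sigma)$ force $|y_0|,|y_1|\ge1$. Hence $|y_0|,|y_1|<1/\delta$.

For $z\in Q$, regard $y_0$ and $y_1$ as weights on $\Sigma$ via $a\mapsto a(z)$. Then

$$\sigma(z,F)=1\Rightarrow y_1(F)\ge1,\qquad\sigma(z,F)=0\Rightarrow y_0(\Sigma\setminus F)\ge1.\tag{1}$$

The *list* of this test at $z$ is the set of symbols of $(y_0+y_1)$-weight at least $\theta_2$. It has fewer than $t$ elements.

**Claim.** *Any two lists at $z$ intersect. In particular, each list is nonempty.*

Let $(y_0,y_1)$ and $(y_0',y_1')$ be the two covers, and suppose that the lists are disjoint. The four reciprocals of the totals sum to more than $2+2\delta$. After exchanging the tests if necessary, we have $1/|y_1|+1/|y'_0|>1+\delta$. The number $p=1/|y_1|-\delta/2$ lies in $(0,1)$ and satisfies

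$$p\,|y_1|\le1-\delta/2,\qquad(1-p)\,|y'_0|\le1-\delta/2.$$

Choose $F$ as follows. Exclude the symbols of $(y_0+y_1)$-weight at least $\theta_1$, and include those of $(y'_0+y'_1)$-weight at least $\theta_1$. Include every other symbol independently with probability $p$.

At most $2/(\delta\theta_1)$ symbols are included by force. Since the lists are disjoint, each has $y_1$-weight below $\theta_2$, so together they contribute at most $\delta/4$. Thus $y_1(F)$ has mean at most $1-\delta/4$ and variance at most $\theta_1|y_1|/4\le\delta^2/64$. By Chebyshev's inequality, $\Pr[y_1(F)\ge1]\le1/4$. In the same way, $\Pr[y'_0(\Sigma\setminus F)\ge1]\le1/4$. Some $F$ avoids both events, which contradicts (1). ◇

For each $z$, let $\Lambda_z$ be the list of one fixed test containing $z$, or any singleton if there is no such test. Consider a test $(v,Q)$. By the Claim, for each $z\in Q$ the labels with $a(z)\in\Lambda_z$ have $(y_0+y_1)$-weight at least $\theta_2$. Since $t\theta_2>2/\delta$, some label is counted twice. So among any $t$ neighbours of $v$, two have intersecting sets $\pi_{zv}(\Lambda_z)$.

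Take a maximal set of neighbours of $v$ for which these sets are pairwise disjoint, and let $\Lambda_v$ be the union of their sets. Then $|\Lambda_v|<t^2$, and $\Lambda_v$ meets $\pi_{zv}(\Lambda_z)$ for every neighbour $z$. Choosing symbols uniformly from the sets $\Lambda_z$ and $\Lambda_v$ satisfies each edge with probability greater than $t^{-3}=\xi$. ∎

## 4 Hardness of Approximating FHW

**Theorem 4.1.** *For every $\varepsilon>0$ there are $k_0$ and $d_0$ such that, for every fixed integer $k\ge k_0$, it is NP-hard to distinguish $\mathit{ghw}(H)\le k$ from $\mathit{fhw}(H)>(2-\varepsilon)k$ on hypergraphs of VC-dimension at most $d_0$.*

### 4.1 Problem Reduction

Let $\Phi$ be a test system with $n$ variables, and let $r,\ell,q$ be positive integer constants. We construct a graph $G$ and a family $\mathcal E$ of cliques.

**Notation.** Write down the list of tests $n+3$ times, obtaining a sequence $P_1,\dots,P_m$. Each repetition is a *round*.

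We arrange *positions* on a line. A *0-gadget* is a single position. For $s\ge1$, an *$s$-gadget* consists of an opening position, then $m^\ell$ *cells*, then a closing position. Each cell consists of 45 consecutive $(s-1)$-gadgets. The whole line is one $r$-gadget, and its positions are numbered consecutively. Unless the scale $s$ is stated, a gadget has $s\ge1$.

The cells of a gadget are addressed by the words of $[m]^\ell$ in lexicographic order. For $j\in[\ell]$, the cells with a given prefix of length $j-1$ form a *zone of level $j$*. The $j$-th letter divides this zone into $m$ *blocks*, and the $b$-th block *carries* the test $P_b$. Each cell $C$ thus determines a chain

$$Z_1\supset Z_2\supset\dots\supset Z_\ell\supset Z_{\ell+1}=C,$$

in which $Z_j$ is a zone of level $j$ and $Z_{j+1}$ is one of its blocks. For a zone $Z$ of a gadget $g$, let $Z^0$ be the part of $g$ to the left of $Z$, and $Z^1$ the part to the right.

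**Vertices.** Each vertex has an interval of positions, called its *core*. Vertices of the first two kinds also have a *class* $i\in[q]$.

- For each position $p$ and class $i$, there is a *rail vertex* with core $\{p\}$.
- For each zone $Z$, variable $x$, side $c\in\{0,1\}$ and class $i$, there is a *literal vertex* $(Z,x,c,i)$ with core $Z^c$.
- For $s\in[r]$, the *$s$-segments* are the $s$-gadgets and the maximal intervals disjoint from all $s$-gadgets. Each $s$-segment is the core of two *markers of scale $s$*, one for each side.

Let $K_p$ be the set of vertices whose core contains $p$. The graph $G$ is the union of the cliques $K_p\cup K_{p+1}$ and, for every $Z$ and $x$, the clique on the $2q$ vertices $(Z,x,c,i)$.

**Edges.** The family $\mathcal E$ has three kinds of members.

- The *rail edge* $R_{p,i}$ consists of all vertices of class $i$ in $K_p\cup K_{p+1}$. It *touches* a set of positions if that set contains $p$ or $p+1$.
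- Every marker forms a singleton edge.
- Let $C$ be a cell of a gadget $g$, with chain $Z_1,\dots,Z_{\ell+1}$, and let $c$ be a side. Choose for each $j\in[\ell]$ a label $a_j$ of the test carried by $Z_{j+1}$. The corresponding *guard* of $g$ consists of the side-$c$ marker of $g$ and all $(Z_j,x,c,i)$ such that $a_j$ allows $(x,c)$.

A guard is contained in $K_{\min g}$ or in $K_{\max g}$, so it is a clique. For constant $r,\ell,q$, the construction takes polynomial time.

### 4.2 Satisfiable Systems

**Lemma 4.2.** *If $\Phi$ is satisfiable, then $G$ has a path decomposition in which every bag is covered by at most $q+2r+2$ members of $\mathcal E$. The guards used for one bag are pairwise disjoint, and the other edges used are subsets of the bag.*

*Proof.* Let $\sigma$ pass all tests. We use only labels that $\sigma$ extends. Define the *span* of $(Z,x,\sigma(x),i)$ to be its core together with $Z$. The span of any other vertex is its core. Let the bag $B_p$ contain the vertices whose span meets $\{p,p+1\}$.

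Spans are intervals, and $K_p\cup K_{p+1}\subseteq B_p$. The $2q$ vertices for $Z$ and $x$ share a bag at one end of $Z$. So the bags form a path decomposition.

The $q$ rail edges $R_{p,i}$ cover $K_p\cup K_{p+1}$ except for its markers. Any other literal vertex in $B_p$ has side 0 and $p\in Z$, or side 1 and $p+1\in Z$.

Consider a scale $s$ for which $p$ and $p+1$ lie in the same segment. If $p$ lies in a cell of an $s$-gadget, take a side-0 guard of that cell. Otherwise take the singleton of the side-0 marker. Do the same for side 1 and $p+1$. These two edges cover the remaining vertices of scale $s$.

If $p$ and $p+1$ lie in different $s$-segments, then neither lies in a cell of an $s$-gadget, and four singletons suffice. This happens for at most one $s$, since an $s$-gadget lies in the interior of a gadget of every larger scale. ∎

### 4.3 Three Lemmas on Arbitrary Decompositions

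Fix a tree decomposition of $G$. Let $S_p$ be the subtree of nodes whose bags contain $K_p$. As $K_p\cup K_{p+1}$ is a clique, $S_p$ and $S_{p+1}$ intersect.

A *sweep* of an interval $[a,b]$ of positions is a path in $T$ from a node of $S_a$ to a node of $S_b$. For a node $u$ of the sweep, let $J(u)$ be the smallest interval containing all $p\in[a,b]$ with $u\in S_p$. In particular, $B_u$ contains $K_p$ for both endpoints $p$ of $J(u)$. The *past* of $u$ is the component of $T-u$ containing the first node of the sweep, and its *future* is the component containing the last node. The past of the first node and the future of the last node are empty.

**Lemma 4.3.** *The intervals $J(u)$ are nonempty and cover $[a,b]$, and both of their endpoints are nondecreasing along the sweep. If $p\in[a,b]$ lies to the left of $J(u)$, then $S_p$ lies in the past of $u$. If it lies to the right, then $S_p$ lies in the future of $u$.*

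*Proof.* The union of the trees $S_a,\dots,S_b$ is connected, so it contains every node and every tree edge of the sweep. Hence the intervals are nonempty and consecutive ones intersect. The first contains $a$ and the last contains $b$, so they cover $[a,b]$.

If $p<\min J(u)$, then $S_a\cup\dots\cup S_p$ is connected, avoids $u$ and contains the first node. It therefore lies in the past of $u$ and contains no later node of the sweep. This also proves that left endpoints are nondecreasing. The right side is symmetric. ∎

**Lemma 4.4.** *Let $\Phi$ be $\delta$-unsatisfiable. Consider a sweep of an interval containing a gadget $g$, and a zone $Z$ of $g$. There are a block $Y$ of $Z$, neither the first nor the last, and an assignment $\sigma$ that $\delta$-fails the test of $Y$, with the following property: whenever $J(u)\subseteq Y$, the bag $B_u$ contains all vertices $(Z,x,\sigma(x),i)$.*

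*Proof.* For each variable $x$, choose a node whose bag contains the $2q$ vertices for $Z$ and $x$. Let $u_x$ be the node of the sweep closest to it. Put $\sigma_u(x)=1$ if $u$ comes after $u_x$, and $\sigma_u(x)=0$ otherwise.

Suppose that $J(u)\subseteq Z$. The side-0 vertices belong to $K_{\min g}$, so they occur in the past of $u$. Likewise, the side-1 vertices occur in its future. The node chosen for $x$ lies outside the past if $\sigma_u(x)=0$, and outside the future if $\sigma_u(x)=1$. By connectedness, $B_u$ contains every $(Z,x,\sigma_u(x),i)$.

For each round, consider the nodes $u$ for which $J(u)$ lies within the union of the corresponding blocks of $Z$. These node sets are pairwise disjoint subpaths of the sweep, possibly empty. Each variable changes its value within at most one of them. So among the $n+1$ rounds other than the first and the last, there is one on which all $\sigma_u$ equal a single assignment $\sigma$. Let $Y$ be a block of that round whose test $\sigma$ $\delta$-fails. ∎

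For a weight function on $\mathcal E$, a zone $Z$ of a gadget $g$, and a block $Y$ of $Z$, define:

- $\mathit{in}_c$, the weight of the side-$c$ guards of $g$ whose cell lies in $Y$;
- $\mathit{out}$, the weight of all guards of $g$ whose cell lies in $Z\setminus Y$;
- $\mathit{rail}_c$, the minimum over $i\in[q]$ of the weight of the class-$i$ rail edges touching $Z^c$.

Along the chain of a cell, the $\ell$ quantities $\mathit{out}$ count disjoint sets of guards.

**Lemma 4.5.** *Suppose that $\sigma$ $\delta$-fails the test of $Y$ and that every $(Z,x,\sigma(x),i)$ has coverage at least $1-\eta$. Put $d_c=1-\eta-\mathit{out}-\mathit{rail}_c$. If $d_0,d_1>0$, then*

$$\frac{d_0}{\mathit{in}_0}+\frac{d_1}{\mathit{in}_1}\le1+\delta.$$

*Proof.* Let $y_c(a)$ be the weight of the guards counted in $\mathit{in}_c$ whose label at the level of $Z$ is $a$. Fix $x$, put $c=\sigma(x)$, and let $i$ attain the minimum in $\mathit{rail}_c$. The vertex $(Z,x,c,i)$ receives at most $\mathit{out}+\mathit{rail}_c$ from edges not counted in $\mathit{in}_c$. So the labels allowing $(x,c)$ have $y_c$-weight at least $d_c$. Thus $(y_0/d_0,\,y_1/d_1)$ is a cover of $\sigma$. ∎

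### 4.4 Unsatisfiable Systems

**Lemma 4.6.** *Let $\Phi$ be $\delta$-unsatisfiable, let $q=\ell\ge5$, and put $\omega=4(1-4/\ell)/(1+\delta)$. Consider a tree decomposition of $G$ with weight functions $\gamma_u$ on $\mathcal E$ such that $B_u\subseteq B(\gamma_u)$. Then $|\gamma_u|\ge\omega(r-2)$ for some node $u$.*

*Proof.* Fix a sweep of the whole line.

**Claim.** *Every gadget $g$ has a cell $C$ such that, whenever $J(u)\subseteq C$, the guards of $g$ and the rail edges touching $g\setminus C$ have total $\gamma_u$-weight at least $\omega$.*

Start with the zone of level 1 and apply Lemma 4.4 $\ell$ times, each time to the block just obtained. This yields a cell $C$. Let $J(u)\subseteq C$, and let $W_1$ and $W_2$ be the weights of the guards and of the rail edges in the Claim. We may assume $W_1+W_2<4$.

Some level in the chain of $C$ has $\mathit{out}\le W_1/\ell$, and every level has $\mathit{rail}_c\le W_2/q$ for both sides. At that level, Lemma 4.5 applies with $\eta=0$ and $d_0,d_1>1-4/\ell$. Therefore

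$$W_1\ \ge\ \mathit{in}_0+\mathit{in}_1\ \ge\ \frac4{1/\mathit{in}_0+1/\mathit{in}_1}\ \ge\ \omega.\qquad◇$$

We now descend through the scales, starting with the whole line $g_r$. Given an $s$-gadget $g_s$, we stop if some $J(u)$ meets $g_s$ and contains an $(s-1)$-gadget. This happens at the latest for $s=1$. Otherwise, let $C_s$ be the cell of $g_s$ given by the Claim, and let $g_{s-1}$ be its middle $(s-1)$-gadget. Since we did not stop, every $J(u)$ that meets $g_{s-1}$ lies within $C_s$.

Suppose that we stop at scale $s$ with the node $u$. For every $s'>s$ we have $J(u)\subseteq C_{s'}$, so the Claim gives weight $\omega$. These weights lie on disjoint sets of edges, because a rail edge touching $g_{s'-1}$ does not touch $g_{s'}\setminus C_{s'}$.

For $1\le s'\le s-2$, the interval $J(u)$ properly contains an $s'$-gadget. Its endpoints therefore lie in different $s'$-segments, and $B_u$ contains four markers of scale $s'$. No edge contains two markers, so the guards and singletons of scale $s'$ have weight at least $4\ge\omega$. Summing over the scales gives $|\gamma_u|\ge\omega(r-2)$. ∎

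*Proof of Theorem 4.1.* We may assume $\varepsilon<1$. Choose $\delta$ and $q=\ell$ so that $\omega\ge4-\varepsilon$. Put $r=\lfloor(k-\ell-2)/2\rfloor$ and $N=\lceil32k/\varepsilon\rceil$. Given $\Phi$ from Theorem 3.1, let $H=H(G,\mathcal E,N)$.

If $\Phi$ is satisfiable, then $\mathit{ghw}(H)\le k$ by Lemmas 4.2 and 2.1. Suppose that $\Phi$ is $\delta$-unsatisfiable and that $H$ has an FHD of width $w\le2k$. Apply Lemma 2.1, divide the weights by $1-\varepsilon/8$, and apply Lemma 4.6. This gives

$$w\ \ge\ (1-\varepsilon/8)\,\omega\,(r-2)\ \ge\ (2-3\varepsilon/4)(k-\ell-7),$$

which exceeds $(2-\varepsilon)k$ for large $k$.

It remains to bound the VC-dimension, that is, the largest size $d$ of a vertex set on which the edges have all $2^d$ traces. On any $d$ vertices of $H$, the rail edges have at most $q(2d+1)$ traces, since cores are intervals. The marker edges and two-element edges have $O(d^2)$ traces.

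Let each label assign at most $b$ variables. A guard consists of one marker and $\ell$ sets of the form $\{(Z,\cdot,c,\cdot)\}$, from each of which at most $b$ sets of the form $\{(Z,x,c,\cdot)\}$ are removed. Distinct sets of the same form are disjoint. So the guards have at most $(d+1)^{1+\ell(1+b)}$ traces. As $q,\ell,b$ depend only on $\varepsilon$, so does the resulting bound on $d$. ∎

## 5 Hardness under the Special Condition

Let $e$ be an edge and $B$ a bag with $e\not\subseteq B$. Suppose that the sets $e\setminus\{v\}$ are edges too. We can move the weight 1 from $e$ to the sets $e\setminus\{v\}$ with $v\in e\setminus B$, in equal shares. The covered vertices are then exactly those of $e\cap B$. We call this *trimming* $e$ to $B$.

**Proposition 5.1.** *Checking $\textit{sc-fhw}(H)\le2$ is NP-hard.*

*Proof.* The reduction in [8, Section 3] maps unsatisfiable formulas to hypergraphs with $\mathit{fhw}>2$. It maps satisfiable formulas to hypergraphs with a GHD that uses two disjoint edges at each node [8, Table 1]. Add all nonempty sets $e\setminus\{v\}$ as edges. This does not change $\mathit{fhw}$. In the satisfiable case, trimming both edges at each node gives $B(\gamma_u)=B_u$. ∎

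**Theorem 5.2.** *For every $\varepsilon>0$ and every sufficiently large fixed integer $k$, it is NP-hard to distinguish $\textit{sc-fhw}(H)\le k$ from $\textit{sc-fhw}(H)>(3-\varepsilon)k$.*

It suffices to prove hardness of the gap between $q+8$ and $3(1-\varepsilon)q$ for all fixed $q\ge1$ and $\varepsilon\in(0,1)$.

**Problem reduction.** Put

$$r=3,\quad\delta=\frac{\varepsilon}{12q},\quad\kappa=\frac{\delta\varepsilon}8,\quad\ell=\Big\lceil\frac{3q}\kappa\Big\rceil,\quad M=\Big\lceil\frac4\delta\Big\rceil,\quad N=\Big\lceil\frac{6q}\kappa\Big\rceil.$$

We extend the construction of Section 4.1 in two steps.

- For each zone $Z$ of a gadget $g$, block $Y$ of $Z$, side $c$ and class $i$, add $M$ *traps* with core $Z^c$ and class $i$. Put them into all side-$c$ guards of $g$ whose cell lies in $Y$. The sets $K_p$, the graph and the rail edges are defined by the same rules as before.
- For each guard $e$ and each $v\in e$ other than its marker, add $e\setminus\{v\}$ to $\mathcal E$. It counts as a guard with the same cell, side and labels.

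Lemmas 4.2–4.5 remain valid, with the same proofs. Let $H=H(G,\mathcal E,N)$.

**Satisfiable systems.** Take the decomposition of Lemma 4.2 and trim each guard to the bag for which it is used. The guards used at one node are disjoint, and the other edges lie within the bag. Hence $B(\gamma_u)=B_u$, and $\textit{sc-fhw}(H)\le q+8$.

**Unsatisfiable systems.** Let $\Phi$ be $\delta$-unsatisfiable. Consider an FHD of $H$ of width less than $3q$ that satisfies the special condition, and pass to $G$ by Lemma 2.1. Every vertex in a bag then has coverage at least $1-\kappa$.

A *front* at $u$ is a set of rail edges of $\gamma_u$-weight at least $(1-\varepsilon)q$. We must find a node with three disjoint fronts. The $q$ rail vertices of a position give the first source of fronts:

$$\text{if }K_p\subseteq B_u,\text{ then the rail edges touching }\{p\}\text{ form a front at }u.\tag{2}$$

The traps give a second source. The *top* of a sweep is its node closest to the root of $T$.

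**Lemma 5.3.** *Consider a sweep with top $u_0$ of an interval containing a gadget $g$. If $J(u_0)$ misses $g$, then $g$ has a cell $C$ such that, whenever $J(u)\subseteq C$, the rail edges touching $g\setminus C$ form a front at $u$.*

*Proof.* Assume that $g$ lies to the right of $J(u_0)$. The other case is symmetric, with the two sides exchanged. Every $u$ with $J(u)\subseteq g$ comes after $u_0$, so its future lies in $T_u$.

Call a block $Y$ of a zone $Z$ *costly* if at every $u$ with $J(u)\subseteq Y$ we have

$$\mathit{out}\ge\kappa\qquad\text{or}\qquad\max(\mathit{rail}_0,\mathit{rail}_1)\ge1-\varepsilon.$$

**Claim.** *Every zone $Z$ of $g$ has a costly block.*

Take $Y$ from Lemma 4.4, and suppose that a node $u$ shows that $Y$ is not costly. Apply Lemma 4.5 at $u$ with $\eta=\kappa$. We have

$$d_c>1-2\kappa-\mathit{rail}_c>\varepsilon-2\kappa\ge\varepsilon/2.$$

Since $\mathit{in}_0<3q$, it follows that $d_0/\mathit{in}_0>2\delta$. Hence $d_1/\mathit{in}_1\le1-\delta$, and so $\mathit{in}_1\ge(1+\delta)d_1$.

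Fix a class $i$. Each guard counted in $\mathit{in}_1$ contains all but at most one of the $M$ traps for $Y$, side 1 and class $i$. One of these traps, say $v_i$, therefore satisfies

$$\gamma_u[v_i]\ \ge\ \mathit{rail}_1+\Big(1-\frac1M\Big)(1+\delta)d_1\ \ge\ \mathit{rail}_1+d_1+\frac{\delta d_1}2\ \ge\ \mathit{rail}_1+d_1+2\kappa\ \ge\ 1.$$

As $v_i\in K_{\max g}$, it occurs in the future of $u$. The special condition gives $v_i\in B_u$.

Let $Y'$ be the block following $Y$, and let $J(u')\subseteq Y'$. Then $u$ lies in the past of $u'$, and $v_i$ also occurs in the future of $u'$. So $v_i\in B_{u'}$ for every class $i$. The only edges containing $v_i$ are guards of $g$ with a cell in $Y\subseteq Z\setminus Y'$ and class-$i$ rail edges touching $Z^1$. For $Y'$ at $u'$, this gives $\mathit{out}+\mathit{rail}_1\ge1-\kappa$. As $2\kappa\le\varepsilon$, the block $Y'$ is costly. ◇

Apply the Claim $\ell$ times to reach a cell $C$, and let $J(u)\subseteq C$. Since $\ell\kappa\ge3q$, some level has $\mathit{out}<\kappa$. At that level, $\mathit{rail}_c\ge1-\varepsilon$ for some side $c$. Summing over the $q$ classes gives the required front. ∎

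**Lemma 5.4.** *Let $I$ be an interval containing three 1-gadgets, and consider a sweep of an interval containing $I$. Some node $u$ with $J(u)\cap I\ne\emptyset$ has two disjoint fronts whose edges all touch $I\cup J(u)$.*

*Proof.* If some $J(u)$ meets $I$ and has at least three positions, apply (2) to its two endpoints.

Otherwise, the interval of the top misses one of the three gadgets, say $g$. Take its cell $C$ from Lemma 5.3, and a node $u$ such that $J(u)$ contains the middle position of $C$. Then $J(u)$ has at most two positions and lies within $C$. Lemma 5.3 gives one front. Applying (2) to $\min J(u)$ gives another, whose edges do not touch $g\setminus C$. ∎

*Proof of Theorem 5.2.* Let $L$ be the number of positions in a 1-gadget. At most two consecutive positions lie outside all 1-gadgets. So every interval of $8L$ positions contains three 1-gadgets.

*Case 1: no bag contains $K_p\cup K_{p'}$ with $p'-p>20L$.* Take a sweep of the whole line. A 2-gadget has more than $45L$ positions, so the interval of the top misses some 2-gadget $g$. Let $C$ be its cell from Lemma 5.3, and let $I$ consist of the middle three of the 45 gadgets in $C$.

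Let $u$ be given by Lemma 5.4. The interval $J(u)$ extends at most $20L$ positions beyond $I$, whereas $C$ extends $21L$ positions beyond $I$ on both sides. Hence $J(u)\subseteq C$, and the two fronts of Lemma 5.4 do not touch $g\setminus C$. Lemma 5.3 supplies the third front.

*Case 2: the bag of a node $u^*$ contains $K_p\cup K_{p'}$ with $p'-p>20L$.* Put $z=\lfloor(p+p')/2\rfloor$ and take a path from $u^*$ to a node of $S_z$. It is a sweep of $[p,z]$, with intervals $J_1$. Its reversal is a sweep of $[z,p']$, with intervals $J_2$. Apply Lemma 5.4 to the first sweep with $I=[p,z-2]$ and to the second with $I=[z+2,p']$. This gives nodes $u_1$ and $u_2$ on the same path.

Suppose that $u_1$ is at least as close to $u^*$ as $u_2$. The other case is symmetric. The node $u_1$ has two disjoint fronts whose edges touch $[p,z]$. By monotonicity in the second sweep,

$$\max J_2(u_1)\ \ge\ \max J_2(u_2)\ \ge\ z+2.$$

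Applying (2) to $\max J_2(u_1)$ gives a front at $u_1$ whose edges do not touch $[p,z]$.

In both cases, some node has weight at least $3(1-\varepsilon)q$. Theorem 3.1 completes the proof. ∎

## 6 Matching Approximation Algorithms

### 6.1 Decompositions with a Given Skeleton

A *skeleton* of $H$ is a tree $T$ with a map $h:V(H)\to V(T)$. A decomposition *follows* it if it has tree $T$ and $v\in B_{h(v)}$ for all $v$.

In Lemma 4.2, neither the path nor the cores depend on the satisfying assignment. The reduction can therefore output a skeleton, by sending each vertex to a node $p$ such that $\{p,p+1\}$ meets its core. In the satisfiable case, a GHD of width at most $k$ follows this skeleton. So approximation within $2-\varepsilon$ remains NP-hard when a skeleton is given.

**Theorem 6.1.** *Given $H$ and a skeleton, one can compute in polynomial time an FHD that follows the skeleton and has at most twice the minimum width of such an FHD.*

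*Proof.* Use variables $x_{v,u}\in[0,1]$ and weight functions $\gamma_u$, and minimize $w$ subject to the following linear constraints.

- $|\gamma_u|\le w$ and $\gamma_u[v]\ge x_{v,u}$.
- $x_{v,h(v)}=1$, and $x_{v,u}$ does not increase as $u$ moves away from $h(v)$.
- $x_{v,u'}+x_{v',u}\ge1$ whenever $v,v'$ are adjacent and $u,u'$ are consecutive, in this order, on the path from $h(v)$ to $h(v')$.

Every FHD that follows the skeleton gives a feasible solution. From an optimal solution, put $B_u=\{v:x_{v,u}\ge1/2\}$. Then $2\gamma_u$ covers $B_u$, and each vertex occupies a subtree.

Suppose that the subtrees of adjacent $v,v'$ were disjoint. Taking for $u$ the last node of the first subtree on the path to $h(v')$ would violate the third constraint. So the subtrees of the vertices of an edge intersect pairwise, and hence have a common node. ∎

### 6.2 Decompositions with the Special Condition

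The next algorithm is the balanced-separator construction of Grohe and Marx [13], combined with sampling. A separator that meets the current component avoids an additive loss. Such a choice is also used in [6].

**Theorem 6.2.** *Fix $k\ge1$ and $\varepsilon\in(0,1]$. Given a hypergraph $H$ of size $n$ with $\mathit{fhw}(H)\le k$, one can compute in time $n^{O(\log n)}$ an FHD of width at most $3(1+\varepsilon)k$ that satisfies the special condition.*

*Proof.* Put $k'=(1+\varepsilon)k$ and $t=\lceil8k\varepsilon^{-2}\ln(2n)\rceil$. Let $\Gamma$ be the set of weight functions obtained by choosing $t$ edges, with repetition, and giving weight $k'/t$ to each choice. Then $|\Gamma|\le n^t$.

Every set with a fractional cover of weight at most $k$ lies in $B(\gamma)$ for some $\gamma\in\Gamma$. Indeed, sample $t$ edges in proportion to that cover. Each sample contains a given vertex of the set with probability at least $1/k$. By the Chernoff bound, that vertex stays uncovered with probability at most $1/(2n)$.

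We recursively process pairs $(C,\mu)$. Here $C$ is a connected vertex set, $\partial C$ is the set of its neighbours outside $C$, and $\mu$ satisfies $|\mu|\le2k'$ and $\partial C\subseteq B(\mu)$. We start with the components of $H$ and $\mu=0$, below a root with an empty bag.

Search for $\gamma\in\Gamma$ with two properties:

1. $B(\gamma)$ meets $C$.
2. For each component $D$ of $H-B(\gamma)$ that meets $C$, the edges meeting $D$ have $\mu$-weight at most $k'$.

To see that $\gamma$ exists, take an FHD of width at most $k$, and let $T_C$ be the subtree of nodes whose bags meet $C$. Place the $\mu$-weight of each edge at a node whose bag contains it, and move it to the nearest node of $T_C$. Choose $u\in T_C$ so that each component of $T_C-u$ carries at most half of the weight, and choose $\gamma\in\Gamma$ covering $B_u$. A component $D$ as in property 2 occurs in a single component of $T-u$, and that component meets $T_C$. So both properties hold.

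Create a node with weight function $\mu+\gamma$ and bag $B=B(\mu+\gamma)\cap(C\cup\partial C)$. For each component $C'$ of $C\setminus B$, let $D$ be the component of $H-B(\gamma)$ containing it. Recurse on $(C',\gamma+\mu_D)$, where $\mu_D$ restricts $\mu$ to the edges meeting $D$.

The new weight is at most $2k'$. A vertex of $\partial C'$ lies in $B$, and it lies in $B(\gamma)$ or in $D$. In either case it is covered by $\gamma+\mu_D$. So the invariant holds.

Each step removes a vertex from $C$, so there are at most $n$ steps. An edge meeting $C$ lies in $B$ or meets some $C'$, and $\partial C'$ lies in both the parent bag and the child bag. Thus we obtain an FHD of width at most $3k'$. The subtree built for $C$ contains only vertices of $C\cup\partial C$, so the special condition follows from the definition of $B$. ∎

Since $\mathit{fhw}\le\textit{sc-fhw}$, NP-hardness of a factor above 3 at fixed width, for either measure, would give quasi-polynomial algorithms for all of NP.

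## 7 Conclusion and Future Work

For large fixed width, fractional hypertree width is NP-hard to approximate within any factor below 2, even for bounded VC-dimension. With the special condition, hardness extends to every factor below 3, and the balanced-separator construction attains $3+\varepsilon$ in quasi-polynomial time.

Two questions remain. (i) What is the optimal factor for plain $\mathit{fhw}$? By Theorem 6.1, a hardness proof beyond 2 must also make it hard to find the skeleton of a good decomposition. (ii) Our VC-dimension bound grows as $\varepsilon$ tends to 0. What is the smallest VC-dimension for which a constant gap persists for large $k$?
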